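\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\nimp}{n^{\mathrm{imp}}}
\newcommand{\nprop}{n^{\mathrm{prop}}}
\newcommand{\nunif}{n^{\mathrm{unif}}}

\begin{document}
\title{A Fundamental Theorem for Learning from Quantum Data, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
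\maketitle

\begin{abstract}
In classical binary classification, the VC dimension determines the sample complexity, and learning, proper learning and uniform convergence are equivalent. We study what survives of this theorem when the samples are quantum states and the predictors are measurements. We introduce the \emph{mixture rate} $R$ of a measurement class. For every class in finite dimension and at fixed accuracy, we prove that the sample complexity lies between $\Omega(R/(\chi+1))$ and $O(R)$, where $\chi$ is the Holevo capacity of the feature states. The lower bound holds for improper learners, and the upper bound is attained by a proper one. In particular, this characterizes the classes that are learnable from polynomially many samples in the number of qubits. Both bounds are attained by a single class on $q$ qubits, which needs $O(1)$ samples improperly and $\Theta(q)$ properly. Finally, when $\chi$ is infinite, we construct a properly learnable class that has no uniform convergence and contains a subclass that is not properly learnable. Hence no monotone complexity measure characterizes proper quantum PAC learnability in general.
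\end{abstract}

\section{Introduction}
Statistical learning theory rests on one theorem. A class of binary classifiers is learnable exactly when its Vapnik--Chervonenkis (VC) dimension is finite. In that case the risks of all its members can be estimated together, and choosing the best estimate is an optimal learner \cite{SB14}. Heidari, Padakandla and Szpankowski \cite{HPS21} introduced the quantum PAC (QPAC) model, in which a sample is an unknown quantum state with a classical label and a predictor is a measurement. They asked for a characterization of the learnable classes and of their sample complexity. A quantum version of the fundamental theorem is again listed as open in \cite{HS24}.

Earlier work falls into two groups. The first studies the QPAC model itself. The upper bound of \cite{HPS21} splits a finite class into compatible subclasses and pays for each of them separately. It was extended to infinite classes in \cite{PM22}. Bounds through covering numbers and shadow norms appear in \cite{FQR22,HS24}, and the role of entangled measurements is studied in \cite{DM26}. A characterization by a fat-shattering dimension is proposed in \cite{MP23}, and we return to it in Remark \ref{rem:monotone}.

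The second group studies a finite list of $m$ observables, starting from shadow tomography \cite{Aar18} and threshold search \cite{BO21}. At fixed accuracy, the best observable can now be selected from $O(\log m)$ copies \cite[App.~A]{COPW26}, and all $m$ expectations can be estimated from $O(\log^2 m)$ copies \cite{JHL26,GPSTW26}. These bounds concern the worst class of a given size. They do not say how many samples a given class needs.

That is the problem we address. Suppose that a source emits states from a known family, such as weakly polarized spin systems, and that our apparatus implements a known family of measurements. Which property of these two families decides how many labeled states we must see?

As our first contribution, we answer this with two information quantities. The \emph{mixture rate} $R$ measures how far one fixed random predictor must be reweighted to imitate each member of the class on average. The Holevo capacity $\chi$ measures the information in one sample. The sample complexity is at least of order $R/(\chi+1)$ and at most of order $R/\epsilon^2$ (Theorem \ref{thm:main}). The dimension and the compatibility structure do not appear. For bounded $\chi$ the two sides match at fixed accuracy. On $q$ qubits they differ by a factor $O(q)$.

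We then show that the dependence on $\chi$ reflects two failures of the classical theorem.

First, a learner that must output a member of the class can need $\Theta(\chi)$ times as many samples as an unrestricted one (Theorem \ref{thm:proper}). By Theorem \ref{thm:main}, this is the largest possible gap.

Second, if $\chi=\infty$, then deleting predictors from a properly learnable class can destroy proper learnability, and a class can be learnable although no measurement estimates all its risks (Theorem \ref{thm:tree}). The class in question is compatible. It therefore falls in the case singled out in \cite{HPS21}, where the hypotheses are classical and the states are not orthogonal. Related phenomena are known classically for general losses and infinite label sets \cite{SSSS10,DS14,ADDST25}. Here they occur with two labels and the $0$--$1$ loss.

Several ingredients come from earlier work. The mixture rate is a convex version of the representation dimension of private learning \cite{BNS19}, and our converse follows the same pattern. The upper bound uses posterior sampling, analyzed classically in \cite{RV16}. Its quantum form, a pretty good measurement combined with the minimax theorem, is from \cite{COPW26,JHL26,GPSTW26}. What we add there is that the output can be confined to an arbitrary set of mixtures, at a cost given by their rate.

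The paper is organized as follows. Section \ref{sec:model} describes the model. Section \ref{sec:results} states the three theorems, which are proved in Sections \ref{sec:main}, \ref{sec:proper} and \ref{sec:tree}.

\noindent\textbf{Preliminaries:}
Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the operator norm. Measurements are positive operator-valued measures (POVMs). The relative entropy is $S(X\|Y)=\tr X(\log X-\log Y)$. We use the Golden--Thompson inequality, data processing, and joint convexity in the form $\sum_jS(X_j\|Y_j)\ge S(\sum_jX_j\|\sum_jY_j)$. By the \emph{minimax theorem} \cite{Sion58} we mean the following statement. If $F(a,b)$ is affine in each argument, $a$ ranges over a compact convex set in finite dimension, and $b$ ranges over a convex set, then $\max_a\inf_bF=\inf_b\max_aF$.

\section{The Quantum Learning Model}\label{sec:model}
We use the model of \cite{HPS21} with labels in $\{0,1\}$ and the $0$--$1$ loss. The \emph{feature set} is a known family of density operators $\rho_x$, $x\in\cX$, on a Hilbert space $H_X$. We allow it to be infinite. In particular, it may consist of all states, as in \cite{HS24}. An unknown discrete distribution $D$ on $\cX\times\{0,1\}$ is fixed, and the learner receives $n$ copies of
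\[
\rho_{XY}=\sum_{x,y}D(x,y)\,\rho_x\otimes\proj{y}.
\]

A \emph{predictor} is a POVM $\{M_0,M_1\}$ on $H_X$. We identify it with the observable $M=M_1-M_0$, so the predictors are the Hermitian operators with $\|M\|\le1$. A predictor is \emph{sharp} if $M^2=I$, and sharp predictors are \emph{compatible} if they commute. The risk of $M$ is
\begin{equation}\label{eq:risk}
L_D(M)=\tfrac12\big(1-\tr M\Delta_D\big),
\end{equation}
where $\Delta_D=\sum_x\big(D(x,1)-D(x,0)\big)\rho_x$. We compare predictors in the seminorm
\[
\|A\|_{\cX}=\sup_{x\in\cX}|\tr A\rho_x|,
\]
which satisfies $|\tr A\Delta_D|\le\|A\|_\cX\le\|A\|$. A \emph{concept class} $\cC$ is any nonempty set of predictors. An \emph{algorithm} is any POVM on the $n$ samples jointly.

\begin{definition}
Let $\nimp_\cC(\epsilon,\delta)$ be the least $n$ for which some algorithm outputs a predictor $\widehat M$ such that, for every $D$, with probability at least $1-\delta$,
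\[
L_D(\widehat M)\le\inf_{M\in\cC}L_D(M)+\epsilon .
\]
Define $\nprop_\cC(\epsilon,\delta)$ in the same way for \emph{proper} algorithms, whose output lies in $\cC$. Let $\nunif_\cC(\epsilon,\delta)$ be the least $n$ for which some algorithm outputs a function $\widehat L$ such that, for every $D$, $\sup_{M\in\cC}|\widehat L(M)-L_D(M)|\le\epsilon$ with probability at least $1-\delta$.
\end{definition}

The proper version is the QPAC sample complexity of \cite{HPS21}. The third quantity expresses uniform convergence, with no restriction on how the empirical risks are measured.

\subsection{The classical case}
Minimizing the estimated risk shows that
\begin{equation}\label{eq:order}
\nimp_\cC(\epsilon,\delta)\le\nprop_\cC(\epsilon,\delta)\le\nunif_\cC(\epsilon/3,\delta).
\end{equation}
If the $\rho_x$ are the states of an orthonormal basis and the predictors are sharp and diagonal in it, the model is classical PAC learning \cite{HPS21}. All three quantities are then of order $(\mathrm{VC}+\log(1/\delta))/\epsilon^2$ \cite{SB14}. We look for the replacement of this statement.

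\section{Quantum PAC Learning Results}\label{sec:results}
Our bounds involve one quantity for the features and one for the class. Except in Theorem \ref{thm:tree}, $H_X$ has finite dimension $d$.

\begin{definition}
The \emph{capacity} of the feature set is
\[
\chi=\min_\sigma\sup_{x\in\cX}S(\rho_x\|\sigma),
\]
where $\sigma$ ranges over density operators.
\end{definition}

This is the Holevo capacity of the channel $x\mapsto\rho_x$ \cite{SW01}. Taking $\sigma=I/d$ gives $\chi\le\log d$.

For operators $O_1,\dots,O_m$ and a distribution $\lambda$ on $[m]$, we write $O_\lambda=\sum_j\lambda(j)O_j$.

\begin{definition}\label{def:rate}
The \emph{mixture rate} $R_\cC(\epsilon)$ is the infimum of the $r\ge0$ with the following property. There are finitely many predictors $O_1,\dots,O_m$ and a distribution $\pi$ on $[m]$ such that every $M\in\cC$ has a distribution $\lambda_M$ with
\[
\lambda_M\le e^r\pi\qquad\text{and}\qquad\|M-O_{\lambda_M}\|_\cX\le\epsilon .
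\]
\end{definition}

The $O_j$ need not commute or belong to $\cC$. Taking $\pi$ uniform shows that $R_\cC(\epsilon)\le\log m$ whenever $\cC$ lies within $\epsilon$ of the convex hull of $m$ predictors.

\begin{example}
Let $\cC$ be any set of $q$-qubit observables whose Pauli coefficients have $\ell_1$-norm at most one. It lies in the convex hull of the signed Pauli operators, so $R_\cC(\epsilon)\le(2q+1)\log2$, however large or irregular $\cC$ is. On the feature side, weakly polarized states $\rho_x\le2I/d$ have $\chi\le\log2$ for any number of qubits.
\end{example}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that, for every feature set, every class $\cC$ and all $\epsilon,\delta\in(0,\frac12]$,
\begin{align}
\nimp_\cC(\epsilon,\delta)&\ge\frac{R_\cC(3\epsilon)}{2(\chi+1)}-1,\label{eq:lower}\\
\nprop_\cC(\epsilon,\delta)&\le\frac{c\,\ell}{\epsilon^2}\big(R_\cC(\epsilon/2)+\ell\big),\label{eq:upper}\\
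\nunif_\cC(\epsilon,\delta)&\le\frac{c\,(\chi+1)\,\ell'}{\epsilon^4}\big(R_\cC(\epsilon/2)+\ell'\big),\label{eq:unif}
\end{align}
where $\ell=\log\frac2\delta$ and $\ell'=\log\frac{\chi+2}{\epsilon\delta}$.
\end{theorem}

\begin{remark}
Suppose that $\chi$ is bounded and $\epsilon,\delta$ are fixed. Then the mixture rate determines all three sample complexities up to constants, with the usual constant-factor change of scale. For any $\chi$ and $\epsilon\le\frac1{12}$, \eqref{eq:lower} and \eqref{eq:upper} give
\begin{equation}\label{eq:price}
\nprop_\cC(6\epsilon,\tfrac13)=O\Big(\frac{\chi+1}{\epsilon^2}\big(\nimp_\cC(\epsilon,\tfrac13)+1\big)\Big).
\end{equation}
\end{remark}

Let $P_\cC(\epsilon)$ be the largest size of a subset of $\cC$ whose pairwise distances in $\|\cdot\|_\cX$ exceed $\epsilon$.

\begin{corollary}\label{cor:poly}
For each $q$, let $\cC_q$ be a class on $q$ qubits with an arbitrary feature set. If one of
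\[
\nimp_{\cC_q}(\epsilon,\tfrac13),\ \nprop_{\cC_q}(\epsilon,\tfrac13),\ \nunif_{\cC_q}(\epsilon,\tfrac13),\ R_{\cC_q}(\epsilon),\ \log P_{\cC_q}(\epsilon)
\]
is bounded by a polynomial in $q$ and $1/\epsilon$, then all five are.
\end{corollary}

The next theorem shows that the factor $\chi+1$ in \eqref{eq:price} is necessary.

\begin{theorem}\label{thm:proper}
Let the feature set consist of all states of $q$ qubits. There is a class $\cC$ of sharp predictors such that, for every $\epsilon\in(0,\frac12)$,
\[
\nimp_\cC(\epsilon,\tfrac13)=O\Big(\frac{\log(1/\epsilon)}{\epsilon^4}\Big),\qquad
\nprop_\cC(\epsilon,\tfrac13)\ge\frac q4-2 .
\]
The implied constant does not depend on $q$.
\end{theorem}

Here $\chi=q\log2$, and Theorem \ref{thm:main} forces $R_\cC(\epsilon)=\Theta(q)$ for every fixed $\epsilon<\frac14$. This class therefore attains both \eqref{eq:lower} and \eqref{eq:upper} in their dependence on $q$.

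One might hope that a finer complexity measure characterizes proper learnability without reference to $\chi$. Our last theorem rules out all the usual candidates.

\begin{theorem}\label{thm:tree}
There are a countable set of pure feature states in a separable Hilbert space, a class $\cC$ of compatible sharp predictors, and a subclass $\cC'\subset\cC$ with the following properties.
\begin{enumerate}
\item $\nprop_\cC(\epsilon,\delta)=O\big(\epsilon^{-2}\log\frac1{\epsilon\delta}\big)$ for $\epsilon,\delta\in(0,\frac12]$. The algorithm measures each sample in one fixed basis.
\item $\nprop_{\cC'}(\epsilon,\frac12)=\infty$ for every $\epsilon<\frac12$.
\item $\nunif_\cC(\epsilon,\frac12)=\infty$ for every $\epsilon<\frac14$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:monotone}
By Theorem \ref{thm:tree}, no property that passes to subclasses is equivalent to proper QPAC learnability for all feature sets. This covers finite VC or fat-shattering dimension, vanishing Rademacher complexity, finite packing numbers, finite compatibility partitions, and any conjunction of these. In particular, a characterization of the kind proposed in \cite{MP23} cannot hold in this generality for a dimension that is monotone in the class.
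\end{remark}

\subsection{Posterior sampling and the proof of the main result}\label{sec:main}
Our learner draws a predictor from a quantum analogue of the posterior distribution. This measurement is linear in the ensemble. We can therefore analyze it as if it had to learn only the index $j$ of a random component $O_j$ of the best predictor, and that index carries at most $r$ nats about the data.

\begin{lemma}\label{lem:posterior}
Let $K_1,\dots,K_m$ be Hermitian operators of norm at most one on a finite-dimensional space. Let $\pi$ be a distribution on $[m]$, let $r>0$, and let $\Lambda$ be a finite set of distributions $\lambda\le e^r\pi$. For $n\ge4r$, there is a POVM on $n$ copies with outcome $\hat\lambda\in\Lambda$ such that, for every state $\rho$,
\[
\EE\tr\rho K_{\hat\lambda}\ge\max_{\lambda\in\Lambda}\tr\rho K_\lambda-2\sqrt{r/n}.
\]
\end{lemma}

\begin{IEEEproof}
By continuity it suffices to treat full-rank $\rho$. The POVMs with outcomes in $\Lambda$ form a compact convex set. By the minimax theorem, it is enough to consider a known finite ensemble of pairs $(\rho_a,\lambda_a)$ with probabilities $\mu_a>0$, and to find a POVM with
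\[
\EE\tr\rho_AK_{\hat\lambda}\ge u^*-2\sqrt{r/n},\qquad u^*=\EE\tr\rho_AK_{\lambda_A},
\]
where $A\sim\mu$.

Given $A$, draw $J\sim\lambda_A$. Discard the values of $J$ that have probability zero. For $0\le t\le n$, define the positive definite operators
\[
\omega_a^t=\mu_a\rho_a^{\otimes t},\quad\omega^t=\sum_a\omega^t_a,\quad\eta_j^t=\sum_a\lambda_a(j)\,\omega_a^t .
\]
The mutual information between $J$ and $t$ copies of $\rho_A$ is
\[
I_t=H(J)+\sum_j\tr\eta_j^t\log\eta_j^t-\tr\omega^t\log\omega^t .
\]
We have $I_0=0$. The copies are prepared from $A$ alone, so
\begin{equation}\label{eq:budget}
I_n\le I(J;A)\le\sum_a\mu_aS(\lambda_a\|\pi)\le r .
\end{equation}

The derivative of the logarithm at $\omega>0$ is the positive map
\[
\Gamma_\omega(X)=\int_0^\infty(\omega+s)^{-1}X(\omega+s)^{-1}ds .
\]
Since $\Gamma_\omega(\omega)=I$, the operators $N_a^t=\Gamma_{\omega^t}(\omega_a^t)$ form a POVM on $t$ copies. If we measure it and output $\lambda_a$ on outcome $a$, the expected value is
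\[
u_t=\sum_a\tr\,\omega^{t+1}(N_a^t\otimes K_{\lambda_a}).
\]

Let $\beta=\sqrt{r/n}\le\frac12$ and $T_j=\eta_j^t\otimes(I+\beta K_j)$. Then
\[
T:=\sum_jT_j=\omega^t\otimes I+\beta\sum_a\omega_a^t\otimes K_{\lambda_a}.
\]
Joint convexity gives $\sum_jS(\eta_j^{t+1}\|T_j)\ge S(\omega^{t+1}\|T)$. Tracing out the last copy maps $\eta_j^{t+1}$ to $\eta_j^t$, so this inequality rearranges to
\begin{align*}
I_{t+1}-I_t\ge{}&\EE\tr\rho_A\log(I+\beta K_J)\\
&-\tr\,\omega^{t+1}\big(\log T-\log(\omega^t\otimes I)\big).
\end{align*}
The first term is at least $\beta u^*-\beta^2$, because $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. For the second term, operator concavity gives $\log(\omega+X)\le\log\omega+\Gamma_\omega(X)$, and hence
\[
\log T-\log(\omega^t\otimes I)\le\beta\sum_aN_a^t\otimes K_{\lambda_a}.
\]
Therefore $I_{t+1}-I_t\ge\beta(u^*-u_t)-\beta^2$. Summing over $t<n$ and using \eqref{eq:budget},
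\[
u^*-\frac1n\sum_{t=0}^{n-1}u_t\le\frac r{\beta n}+\beta=2\sqrt{r/n}.
\]
The required POVM chooses $t$ uniformly from $\{0,\dots,n-1\}$ and applies $\{N_a^t\}$ to the first $t$ copies.
\end{IEEEproof}

Repetition gives a high-probability version.

\begin{lemma}\label{lem:select}
In the setting of Lemma \ref{lem:posterior}, let $\gamma,\delta\in(0,\frac12]$ and $\ell=\log\frac2\delta$. From $O(\gamma^{-2}\ell(r+\ell))$ copies one can obtain $\hat\lambda\in\Lambda$ and $z\in\mathbb R$ such that, with probability at least $1-\delta$,
\[
\tr\rho K_{\hat\lambda}\ge\max_{\lambda\in\Lambda}\tr\rho K_\lambda-\gamma,\qquad|z-\tr\rho K_{\hat\lambda}|\le\gamma .
\]
\end{lemma}

\begin{IEEEproof}
With $\lceil64r/\gamma^2\rceil$ copies, the shortfall from the maximum in Lemma \ref{lem:posterior} has mean at most $\gamma/4$. It is nonnegative, so it is at most $\gamma/2$ with probability at least $\frac12$. Among $k=\lceil\log_2(2/\delta)\rceil$ independent runs, one achieves this except with probability $\delta/2$.

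For each of the $k$ outputs $\lambda$, measure $K_\lambda$ on $O(\gamma^{-2}\log(k/\delta))$ fresh copies. By Hoeffding's inequality, all $k$ empirical means are within $\gamma/4$ of their expectations except with probability $\delta/2$. Return the output with the largest empirical mean, and let $z$ be that mean.
\end{IEEEproof}

\noindent\textbf{Proper Learning:}
Algorithm \ref{alg:main} applies Lemma \ref{lem:select} to the mixtures that represent $\cC$. The finite net in its second line exists because $\cC$ is a bounded set in finite dimension. The size of this net does not affect the number of samples.

\begin{algorithm}[h]
\caption{Posterior sampling over mixtures}\label{alg:main}
\DontPrintSemicolon
\KwIn{Class $\cC$, parameters $\epsilon,\delta$, and training samples.}
\KwOut{A predictor in $\cC$.}
Set $r=R_\cC(\epsilon/2)+1$ and take $O_j$, $\pi$, $\lambda_M$ as in Definition \ref{def:rate}, at scale $\epsilon/2$.\;
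Choose a finite $(\epsilon/4)$-net $\cC_0\subseteq\cC$ in operator norm, and set $\Lambda=\{\lambda_M:M\in\cC_0\}$.\;
Set $K_j=O_j\otimes(\proj1-\proj0)$.\;
Obtain $\hat\lambda$ from Lemma \ref{lem:select} with $\gamma=\epsilon/2$.\;
\Return some $\widehat M\in\cC_0$ with $\lambda_{\widehat M}=\hat\lambda$.
\end{algorithm}

We have $\tr\rho_{XY}K_\lambda=\tr O_\lambda\Delta_D$. Hence, with probability at least $1-\delta$,
\[
\tr\widehat M\Delta_D\ge\max_{\lambda\in\Lambda}\tr O_\lambda\Delta_D-\epsilon\ge\sup_{M\in\cC}\tr M\Delta_D-\tfrac74\epsilon .
\]
By \eqref{eq:risk}, the excess risk is less than $\epsilon$. This proves \eqref{eq:upper}.

\noindent\textbf{Uniform Convergence:}
Keep the notation of Algorithm \ref{alg:main}. We combine Lemma \ref{lem:select} with the multiplicative update of \cite{ACHKN18}. Let $\sigma$ attain $\chi$, and put $\tau_0=\sigma\otimes I/2$. By convexity,
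\begin{equation}\label{eq:radius}
S(\rho_{XY}\|\tau_0)\le\chi+\log2<\chi+1\quad\text{for every }D .
\end{equation}
All the $\rho_x$ are supported on the support of $\sigma$. We compress every operator to that subspace, so that $\tau_0>0$. Write $\rho=\rho_{XY}$, let $\gamma=\epsilon/8$, and start with $\tau=\tau_0$.

In each round, apply Lemma \ref{lem:select} to fresh samples and to the $2m$ operators $\pm\frac12(K_j-\tr(\tau K_j)I)$. The allowed mixtures are the members of $\Lambda$ placed on either sign, and they have rate at most $r+\log2$. We obtain $W=\pm K_{\hat\lambda}$ and an estimate $z$ of $\frac12\tr W(\rho-\tau)$. Assume for now that every call succeeds.

If $z\le2\gamma$, we stop. In that case $|\tr K_\lambda(\rho-\tau)|\le8\gamma=\epsilon$ for every $\lambda\in\Lambda$. For $M\in\cC$, take $M'\in\cC_0$ within $\epsilon/4$ of $M$ and report $\widehat L(M)=\frac12(1-\tr\tau K_{\lambda_{M'}})$. The error is at most $\frac12(\frac\epsilon4+\frac\epsilon2+\epsilon)<\epsilon$.

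If $z>2\gamma$, then $\tr W(\rho-\tau)>2\gamma$, and we replace $\tau$ by the state $\tau'\propto\exp(\log\tau+2\gamma W)$. The Golden--Thompson inequality and Hoeffding's lemma give
\begin{align*}
S(\rho\|\tau')-S(\rho\|\tau)&\le-2\gamma\tr\rho W+\log\tr\tau e^{2\gamma W}\\
&\le-2\gamma\tr W(\rho-\tau)+2\gamma^2\le-2\gamma^2 .
\end{align*}
By \eqref{eq:radius}, we stop within $k=\lfloor(\chi+1)/(2\gamma^2)\rfloor+1$ rounds. Running at most $k$ rounds, each with failure probability $\delta/k$, proves \eqref{eq:unif}.

\noindent\textbf{The Converse:}
Consider any learner, proper or not, that achieves $(\epsilon,\delta)$ with $n$ samples. Round its output to a finite $\epsilon$-net $O_1,\dots,O_m$ of the set of all predictors in operator norm. Let $Q_D$ be the law of the resulting index, and let
\[
G_D=\Big\{j:\tr O_j\Delta_D\ge\sup_{M\in\cC}\tr M\Delta_D-3\epsilon\Big\}.
\]
By \eqref{eq:risk}, $Q_D(G_D)\ge\frac12$.

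Let $\pi$ be the law of the index when the learner is run on $\tau_0^{\otimes n}$. By \eqref{eq:radius} and data processing,
\[
n(\chi+1)\ge S(Q_D\|\pi)\ge\frac12\log\frac1{\pi(G_D)}-\log2 .
\]
Thus $\pi(G_D)\ge e^{-r}$ for every $D$, where $r=2(n+1)(\chi+1)$.

Fix $M\in\cC$. The distributions $\lambda\le e^r\pi$ form a compact convex set. For each $D$ this set contains $\lambda=\pi(\cdot\mid G_D)$, which satisfies
\[
\tr(O_\lambda-M)\Delta_D\ge-3\epsilon .
\]
By the minimax theorem, a single $\lambda\le e^r\pi$ satisfies this inequality for all $D$. The point masses at $(x,1)$ and $(x,0)$ have $\Delta_D=\pm\rho_x$, so $\|O_\lambda-M\|_\cX\le3\epsilon$. Hence $R_\cC(3\epsilon)\le r$. This is \eqref{eq:lower}, and the proof of Theorem \ref{thm:main} is complete.

\begin{IEEEproof}[Proof of Corollary \ref{cor:poly}]
Since $\chi\le q\log2$, Theorem \ref{thm:main} and \eqref{eq:order} give the equivalence for the first four quantities. A maximal packing is a net, so $R_\cC(\epsilon)\le\log P_\cC(\epsilon)$.

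For the other direction we use Maurey's sampling argument. Take $r>R_\cC(\epsilon)$ and $k=\lceil32\epsilon^{-2}\log(4d)\rceil$. The matrix Hoeffding inequality \cite[Thm.~1.3]{Tropp12} implies that the average of $k$ i.i.d.\ predictors differs from its mean by more than $\epsilon$ in norm with probability at most $2de^{-k\epsilon^2/32}\le\frac12$. So if $j_1,\dots,j_k$ are drawn from $\lambda_M$, the event
\[
\Big\|M-\frac1k\sum_iO_{j_i}\Big\|_\cX\le2\epsilon
\]
has probability at least $\frac12$. If they are drawn from $\pi$, it has probability at least $e^{-kr}/2$. These events are disjoint for predictors more than $4\epsilon$ apart. Hence $\log P_\cC(4\epsilon)\le kr+\log2$.
\end{IEEEproof}

\subsection{The price of proper learning}\label{sec:proper}
We prove Theorem \ref{thm:proper} with the subspace states of \cite{AC12}. For a nonempty $V\subseteq\FF_2^q$, let $\ket V=|V|^{-1/2}\sum_{v\in V}\ket v$. Define
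\[
\cC=\big\{2\proj V-I:\ V\text{ a linear subspace of }\FF_2^q\big\}.
\]
Naming a subspace takes about $q^2/4$ bits, whereas a sample carries only $q$. For prediction, however, a few random stabilizers of $\ket V$ are enough.

\noindent\textbf{Proper Learners:}
Let $D$ be the point mass on the state $\ket V$ with label $1$. The predictor associated with a subspace $U$ has risk $1-|\langle U|V\rangle|^2$. For $U\ne V$,
\[
|\langle U|V\rangle|^2=\frac{|U\cap V|^2}{|U|\,|V|}\le\frac12 .
\]
A proper learner with $\epsilon<\frac12$ must therefore identify $V$ from $\ket V^{\otimes n}$.

Graphs of linear maps from $\FF_2^{\lfloor q/2\rfloor}$ to $\FF_2^{\lceil q/2\rceil}$ give $N\ge2^{(q^2-1)/4}$ subspaces. For any POVM $\{A_V\}$ on $qn$ qubits, the average success probability over these subspaces is at most $N^{-1}\sum_V\tr A_V\le2^{qn}/N$. It must exceed $\frac12$, so $qn\ge(q^2-5)/4$. Hence $n\ge q/4-2$.

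\noindent\textbf{An Improper Learner:}
Let $k=\lceil36\epsilon^{-2}\log(12/\epsilon)\rceil$. Ignoring the labels, measure $k$ samples in the standard basis to get $v_1,\dots,v_k$. Measure $k$ more in the Hadamard basis to get $u_1,\dots,u_k$. Let $X^v$ and $Z^u$ be the Pauli shift and phase operators. For all $B,B'\subseteq[k]$ such that $v_i\cdot u_j=0$ whenever $i\in B$ and $j\in B'$, form the projector
\[
\Pi_{B,B'}=\prod_{i\in B}\frac{I+X^{v_i}}2\prod_{j\in B'}\frac{I+Z^{u_j}}2 .
\]
Let $\cL$ consist of $-I$ and all the predictors $2\Pi_{B,B'}-I$. Run Algorithm \ref{alg:main} for the class $\cL$ on fresh samples, with parameters $(\epsilon/2,1/6)$. Since $|\cL|\le4^k+1$, the total number of samples is $O(k/\epsilon^2)$.

It remains to show that, with probability at least $\frac56$, some member of $\cL$ has excess risk at most $\epsilon/2$. Write $\Delta=\Delta_D$. For a projector $\Pi$, the risk of $2\Pi-I$ is $\frac12(1+\tr\Delta)-\tr\Pi\Delta$. Let $V$ maximize $\bra V\Delta\ket V$ over all subspaces, and call the maximum $a$. If $a\le\epsilon/2$, then $-I$ is good enough. So assume $a>\epsilon/2$.

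We first show that the samples are not concentrated on a hyperplane of $V$. This adapts an idea used for stabilizer estimation in \cite{GIKL24}. Let $\rho_X$ be the marginal of $\rho_{XY}$. The operators $\rho_X$ and $\Delta$ are the sum and the difference of two positive operators, so the Cauchy--Schwarz inequality gives
\[
|\bra\phi\Delta\ket{\phi'}|^2\le\bra\phi\rho_X\ket\phi\,\bra{\phi'}\rho_X\ket{\phi'} .
\]
Let $V'\subset V$ be a subspace of codimension one, let $V''=V\setminus V'$, and let $p=\Pr[v_1\in V'']$. Then $\bra{V''}\rho_X\ket{V''}\le p$. Expanding $\ket V=(\ket{V'}+\ket{V''})/\sqrt2$ and using $\bra{V'}\Delta\ket{V'}\le a$, we get
\[
a\le\frac a2+\sqrt p+\frac p2\le\frac a2+\frac32\sqrt p .
\]
Thus $p\ge a^2/9>\epsilon^2/36$. The Hadamard transform maps $\ket U$ to $\ket{U^\perp}$ for every subspace $U$. So the same argument gives $\Pr[u_1\in V^\perp\setminus U']>\epsilon^2/36$ for every hyperplane $U'$ of $V^\perp$.

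Now take $B=\{i:v_i\in V\}$ and $B'=\{j:u_j\in V^\perp\}$, and put $\Pi=\Pi_{B,B'}$. The operators $X^v$ with $v\in V$ and $Z^u$ with $u\in V^\perp$ commute. Their joint eigenprojections $E_{\xi,\zeta}$ are indexed by characters $\xi$ of $V$ and $\zeta$ of $V^\perp$, and the trivial pair gives $\proj V$. The projector $\Pi$ is the sum of those $E_{\xi,\zeta}$ for which $\xi(v_i)=1$ on $B$ and $\zeta(u_j)=1$ on $B'$. In particular, $\Pi\ge\proj V$.

The kernel of a nontrivial character is a hyperplane. So each nontrivial pair appears in this sum with probability at most $e^{-k\epsilon^2/36}\le\epsilon/12$. It follows that
\[
\EE\tr\rho_X(\Pi-\proj V)\le\epsilon/12 .
\]
By Markov's inequality, the trace is at most $\epsilon/2$ with probability at least $\frac56$. Since $\Delta\ge-\rho_X$, we then have $\tr\Pi\Delta\ge a-\epsilon/2$. This proves Theorem \ref{thm:proper}.

\subsection{Learning without uniform convergence}\label{sec:tree}
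We turn to Theorem \ref{thm:tree}. The features are the leaves of a tree, and each predictor tests membership in a subtree. We encode the leaves so that many copies of one leaf do not identify it, while one copy each of two different leaves has a constant chance of revealing where their paths split. A learner that may output internal nodes needs only the second kind of information.

\noindent\textbf{The Trees:}
Suppose that each non-root node $v$ of a rooted tree carries a symbol $c(v)$. For $1\le i\le\mathrm{depth}(v)$, let $c_i(v)$ be the symbol at depth $i$ on the path from the root to $v$. These symbols form the \emph{word} of $v$.

\begin{lemma}\label{lem:tree}
For every $h\ge0$ there is a finite tree $\cT_h$, with all leaves at depth $h$, whose symbols satisfy the following.
\begin{enumerate}
\item[(a)] Distinct siblings have distinct symbols. An ordered pair of distinct siblings is determined by its depth and its two symbols.
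\item[(b)] For each $i\in[h]$ there is an involution $f_i$ of the leaf set $\cX_h$ such that the words of $x$ and $f_i(x)$ differ in position $i$ and nowhere else.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\cT_0$ be a single node. The root of $\cT_{h+1}$ has one child for each function $u:\cX_h\to\{0,1\}$, and the symbol of that child is $u$. Each child $u$ is the root of a copy of $\cT_h$. If $v\in\cT_h$ has depth $i\ge1$, its copy $(u,v)$ receives the symbol
\[
\Big(c(v),\ u\big|_{\{x\in\cX_h\,:\,c_i(x)\ne c(v)\}}\Big).
\]

Property (a) is clear at depth one. Deeper siblings have the form $(u,v)$ and $(u,v')$. By induction, the first components of their symbols differ and determine $(v,v')$. Since $c(v)\ne c(v')$, the domains of the two restrictions cover $\cX_h$. So the symbols also determine $u$.

For (b), let $f_1$ map the leaf $(u,x)$ to $(u',x)$, where $u'$ is $u$ with its value at $x$ flipped. This changes the first symbol. It changes no other, because $x$ lies outside the domain of every restriction along its own path. For $i\in[h]$, let $f_{i+1}(u,x)=(u,f_i(x))$, with $f_i$ taken from $\cT_h$. For fixed $u$, the symbol of $(u,x)$ in position $j+1$ is an injective function of $c_j(x)$. So exactly position $i+1$ changes.
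\end{IEEEproof}

\noindent\textbf{States and Predictors:}
For $h\ge1$, let $H_h$ be a tensor product of $h$ registers. The $i$th register has an orthonormal basis made of the depth-$i$ symbols of $\cT_h$ and an erasure symbol $\bot$. Let $H_X=\bigoplus_{h\ge1}H_h$, and let $\cX$ be the disjoint union of the $\cX_h$. The feature state of $x\in\cX_h$ is
\[
\ket{\psi_x}=\bigotimes_{i=1}^h\frac{\ket\bot+\ket{c_i(x)}}{\sqrt2}.
\]
Measuring it in the standard basis reveals $h$ and a string $s$. This string is the word of $x$ with each symbol erased independently with probability $\frac12$.

All our predictors are diagonal with entries $\pm1$, so they are sharp and compatible. Let $M_\varnothing$ have entry $1$ on strings with $s_1=\bot$, and $-1$ on the others. Its expectation is zero in every feature state. For a node $v$ of $\cT_h$, let $M_v$ agree with $M_\varnothing$ outside $H_h$. On $H_h$, give it the entries
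\[
(-1)^{|\{i\le\mathrm{depth}(v)\,:\,s_i\notin\{\bot,c_i(v)\}\}|}.
\]
In the state $\psi_x$, each position with $c_i(x)\ne c_i(v)$ contributes an independent uniform sign. By (a), the words of $x$ and $v$ agree up to the depth of $v$ exactly when $x$ lies in the subtree of $v$. Hence, for every $x\in\cX$,
\begin{equation}\label{eq:subtree}
\bra{\psi_x}M_v\ket{\psi_x}=
\begin{cases}1,&x\text{ is in the subtree of }v,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Let $\cC$ consist of $M_\varnothing$ and all the $M_v$. Let $\cC'=\{M_x:x\in\cX\}$ consist of the leaf predictors.

\noindent\textbf{Learning the Whole Class:}
Let $k=\lceil2\epsilon^{-1}\log(4/\delta)\rceil$, and measure $2k$ samples in the standard basis. Start a list $\cL$ with $M_\varnothing$ and the root predictor of each tree that was observed. For each ordered pair $(s,s')$ of observed strings of equal length, look for the first position $b$ at which both are unerased and differ. If $s_b$ and $s'_b$ are the symbols of siblings $v$ and $v'$ at depth $b$, add $M_v$ to $\cL$. By (a), each pair adds at most one predictor, so $|\cL|=O(k^2)$.

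We claim that, with probability at least $1-\delta/2$, some member of $\cL$ has excess risk at most $\epsilon/2$. Let $g(v)=\tr M_v\Delta_D$, and let $w(v)$ be the probability that $x$ lies in the subtree of $v$. By \eqref{eq:subtree}, $|g(v)|\le w(v)$, and
\[
|g(v')-g(v)|\le w(v')-w(v)
\]
whenever $v'$ is an ancestor of $v$. If $\sup_vg(v)\le\epsilon$, then $M_\varnothing$ proves the claim. Otherwise the supremum is attained at some $v$ with $w(v)>\epsilon$, because only finitely many nodes have weight above $\epsilon$. Let $v_0,\dots,v_t=v$ be the path from the root to $v$.

If $w(v_0)-w(v)\le\epsilon$, then $M_{v_0}$ is good enough. It is missing from $\cL$ with probability at most $(1-\epsilon)^{2k}\le\delta/2$.

Otherwise, let $a$ be the largest index with $w(v_a)-w(v)>\epsilon$. Every $v_b$ with $b>a$ has $g(v_b)\ge g(v)-\epsilon$, so it suffices to list one of them. A leaf in the subtree of $v_a$ but not of $v$ leaves the path at some depth $b\in(a,t]$, where it passes through a sibling of $v_b$. Each of the first $k$ samples is such a leaf, with position $b$ unerased, with probability more than $\epsilon/2$. Condition on the first sample of this kind, and call its string $s'$.

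Each of the last $k$ samples lies in the subtree of $v$, with that position $b$ unerased, with probability more than $\epsilon/2$. Let $s$ be the string of such a sample. The two underlying words agree before position $b$, so the pair $(s,s')$ adds $M_{v_b}$ to $\cL$. The total failure probability is at most $2e^{-k\epsilon/2}\le\delta/2$. This proves the claim.

Finally, measure $\lceil8\epsilon^{-2}\log(4|\cL|/\delta)\rceil$ fresh samples in the standard basis. Each outcome, with its label, determines the loss of every member of $\cL$. By Hoeffding's inequality, all empirical risks are within $\epsilon/4$ of the true risks except with probability $\delta/2$. The empirical minimizer in $\cL$ then has excess risk at most $\epsilon$. This proves part 1 of Theorem \ref{thm:tree}.

\noindent\textbf{Leaves Cannot Be Identified:}
Let $D$ be the point mass at $(x,1)$. By \eqref{eq:subtree}, $M_x$ has risk $0$, and every other member of $\cC'$ has risk $\frac12$. So a proper learner for $\cC'$ with $\epsilon<\frac12$ identifies $x$. The same is true of a uniform estimator for $\cC$ with $\epsilon<\frac14$. Parts 2 and 3 therefore follow from the next lemma by letting $h\to\infty$.

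\begin{lemma}
Let $x$ be uniform in $\cX_h$. Any POVM identifies $x$ from $n$ copies of $\psi_x$ with probability at most $4^{n+1}/h$.
\end{lemma}

\begin{IEEEproof}
Let $\Psi_x=\psi_x^{\otimes n}$ and $\theta=2^{-n}$. If the words of $x$ and $x'$ differ in $j$ positions, then $\langle\Psi_x|\Psi_{x'}\rangle=\theta^j$. Define
\[
\Phi_x=\frac1{\theta h}\sum_{i=1}^h\Psi_{f_i(x)} .
\]
By (b), $\langle\Psi_x|\Phi_x\rangle=1$. The words of $f_i(x)$ and $f_j(x)$ differ in two positions when $i\ne j$, so
\[
\|\Phi_x-\Psi_x\|^2=\frac{h+h(h-1)\theta^2}{\theta^2h^2}-1\le\frac1{\theta^2h}.
\]
For a POVM $\{A_x\}$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\bra{\Psi_x}A_x\ket{\Psi_x}&\le2\bra{\Phi_x}A_x\ket{\Phi_x}+\frac2{\theta^2h}\\
&\le\frac2{\theta^2h}\Big(1+\sum_{i=1}^h\bra{\Psi_{f_i(x)}}A_x\ket{\Psi_{f_i(x)}}\Big).
\end{align*}
Each $f_i$ is an involution. So the last sum has the same average over $x$ as $\sum_i\bra{\Psi_x}A_{f_i(x)}\ket{\Psi_x}$. This is at most one, because the leaves $f_1(x),\dots,f_h(x)$ are distinct. The average success probability is thus at most $4/(\theta^2h)$.
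\end{IEEEproof}

\section{Conclusion}
We showed that, at fixed accuracy, the mixture rate of a measurement class determines its sample complexity up to a factor given by the capacity of the feature set. That factor is also the worst-case price of proper learning. At infinite capacity, proper learnability neither implies uniform convergence nor passes to subclasses.

Three questions remain open. We have not matched the upper and lower bounds in $\epsilon$. The measurement in Lemma \ref{lem:posterior} comes from the minimax theorem, and we do not know when it can be implemented efficiently. Lastly, Theorem \ref{thm:tree} uses a particular feature set, and we do not know whether proper learnability implies uniform convergence when every state of an infinite-dimensional space is allowed.

\end{document}
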